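# A jump in the optimal risk for the large covariance matrix with two-step monotone missing data

Claude

*Autonomous unpublished manuscript*

*We study the smallest quadratic risk attainable for a normal covariance matrix from 2-step monotone missing data, when the eigenvectors are Haar distributed and the sample sizes are proportional to the dimension $p$. For every $M$ we construct a spectrum, bounded away from zero and infinity, and sample sizes at which a fixed number of additional complete observations, independent of $p$, divides the optimal risk by $M$. Hence the limiting spectrum and sample size ratios do not determine the optimal risk, and no formula of Ledoit–Péché type can be optimal for all spectra and designs. Immediately after the jump, every polynomial estimator of degree up to a small multiple of $p$ loses a factor $M/2$. On an interval of sample size ratios before it, data augmentation mixes exponentially slowly. We also give a computationally unrestricted estimator that comes within any prescribed $\varepsilon$ of the optimal risk for each unknown spectrum in a fixed positive range, at all but boundedly many complete sample sizes.*

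**Key Words** Monotone missing data; High-dimensional estimation; Nonlinear shrinkage; Bayes risk; Phase transition.

**Mathematics Subject Classification** 62H12; 62C10; 60B20.

## 1 Introduction

Estimation of a large unstructured covariance matrix $\Sigma$ from a complete sample is now well understood. Ledoit and Wolf (2004) found the best linear shrinkage. Under regularity conditions on the limiting spectrum, nonlinear shrinkage asymptotically matches every estimator that keeps the sample eigenvectors; see Ledoit and Péché (2011), Ledoit and Wolf (2020) and Lin and Pan (2024). This class contains the Bayes rule for known eigenvalues and Haar eigenvectors, which is the best equivariant estimator; see e.g. Yekutieli et al. (2026). Thus the optimal risk is asymptotically a function of the limiting spectrum and of $\lim p/N$.

For monotone missing data, the MLE goes back to Anderson (1957) and Anderson and Olkin (1985), and Gramacy et al. (2007) regularized the underlying regressions. Hyodo et al. (2016) extended linear shrinkage to 2-step monotone samples and expressed the gain from the incomplete observations through the limiting sample size ratios. Their work leads to the following question. What is the largest gain that any estimator can obtain, and which shrinkage formula attains it?

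In this paper, we show that in general no such formula exists. For suitable spectra the optimal risk falls by an arbitrarily large factor when a bounded number of complete observations is added to a sample of size proportional to $p$. The observations are normal, the missing pattern is fixed, the eigenvectors are Haar distributed and the eigenvalues may be known. Along a subsequence, the examples satisfy conditions C1 and C3 of Hyodo et al. (2016). They are special in that the condition number and the number of incomplete observations per variable are large constants, while the number of complete observations per variable is a small constant.

Jumps of the optimal error have been studied in sparse regression (Reeves et al., 2019) and in noiseless phase retrieval (Maillard et al., 2020). Verchand et al. (2026) study computational limits for missing data under contamination that is not at random. For rotationally invariant matrix denoising, Semerjian (2024) gives evidence that low-degree polynomials are optimal. We know of no earlier jump for normal covariance estimation with Haar eigenvectors and data missing completely at random.

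Three ideas are borrowed. A forbidden range of distances between solutions is the basis of clustering arguments (Achlioptas and Coja-Oghlan, 2008) and of the overlap gap property (Gamarnik, 2021). Our passage from moderate to high success probability adapts the blowing-up method of Ahlswede et al. (1976). The principle that a jump of the optimal error defeats stable estimators is due to Yu and Zadik (2026). The main new step is to produce the forbidden range from a monotone missing pattern.

Section 2 defines the optimal risk and gives two auxiliary lemmas. Section 3 states the results, and Section 4 concludes. All proofs are in the Appendix.

## 2 The optimal risk and auxiliary lemmas under the 2-step monotone missing data

Let $p=p_1+p_2$, and let $\Sigma_{11}$ be the leading $p_1\times p_1$ block of $\Sigma$. We observe independent vectors

$$x^{(1)}_1,\dots,x^{(1)}_{N_1}\sim N_p(0,\Sigma),\qquad x^{(2)}_1,\dots,x^{(2)}_{N_2}\sim N_{p_1}(0,\Sigma_{11}).$$

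We call $(N_1,N_2)$ the design. For translation invariant estimators, an unknown mean amounts to replacing $N_1$ by $N_1-1$.

We write $\|A\|$ for the operator norm, $|A|_1$ for the trace norm and $|A|=(\operatorname{tr}AA^\top)^{1/2}$. The normalized Frobenius norm is $\|A\|_F=|A|/\sqrt p$.

Let $\Sigma=U\Lambda U^\top$, where $\Lambda$ is a fixed diagonal matrix and $U$ is Haar distributed on $O(p)$. The *risk* of an estimator is $\mathrm E\|\hat\Sigma-\Sigma\|_F^2$, with the expectation taken over $U$ and the data. The *optimal risk* is

$$R_\Lambda(N_1,N_2)=\inf_{\hat\Sigma}\mathrm E\|\hat\Sigma-\Sigma\|_F^2 .$$

The infimum is over all estimators, which may be randomized and may depend on $\Lambda$. Let $\tilde\Sigma$ denote a draw from the posterior, conditionally independent of $\Sigma$ given the data. Then

$$R_\Lambda(N_1,N_2)=\tfrac12\,\mathrm E\|\tilde\Sigma-\Sigma\|_F^2. \tag{2.1}$$

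The first lemma says that a bounded number of complete observations suffices to choose among exponentially many candidates.

**Lemma 2.1.** *Let $L\ge1$ and $w\ge16L$. Let $\mathcal A$ be a set of at most $e^{Lp}$ symmetric matrices of norm at most $b$, and let $\|\Sigma\|\le b$. Let $S=w^{-1}\sum_j y_jy_j^\top$ for $w$ independent $N_p(0,\Sigma)$ vectors, and let $\hat A$ minimize $\|A-S\|_F$ over $\mathcal A$. Then*

$$\mathrm E\|\hat A-\Sigma\|_F^2\le\min_{A\in\mathcal A}\|A-\Sigma\|_F^2+16b^2\sqrt{L/w}.$$

**Proof:** See Appendix (A.2).

**Lemma 2.2.** *Fix $0<a\le b$ and $\kappa,\rho,\varepsilon>0$. There is an integer $w_0$ with the following property for all large $p$, all $aI\le\Lambda\le bI$ and all $N_1+N_2\le\kappa p$. If some estimator for the design $(N_1,N_2)$ satisfies $\mathrm P(\|\hat\Sigma-\Sigma\|_F\le\rho)\ge1/2$, then some estimator for $(N_1+w_0,N_2)$ satisfies $\mathrm P(\|\hat\Sigma-\Sigma\|_F\le3\rho)\ge1-\varepsilon$.*

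**Proof:** See Appendix (A.2).

## 3 The optimal risk for high-dimensional data with 2-step monotone missing values

### 3.1 The jump

**Theorem 3.1.** *For every $M>1$ there are positive constants $\sigma,\rho,\kappa_0,\alpha_1,\alpha_2$, splittings $p=p_1+p_2$ with $\lim p_2/p\in(0,1)$, and diagonal matrices*

$$\sigma^2I\le\Lambda=\Lambda_p\le(1+\sigma^2)I$$

*with convergent spectral distributions, such that the following holds. Fix $\kappa\ge\kappa_0$ and let $N_2=\lceil\kappa p\rceil$. There is an integer $w$, independent of $p$, and for every large $p$ there is $N_1^*\in[\alpha_1p,\alpha_2p]$, such that*

$$R_\Lambda(N_1^*,N_2)\ge M\rho^2,\qquad R_\Lambda(N_1^*+w,N_2)\le\rho^2 .$$

**Proof:** See Appendix (A.7).

The theorem rests on the following description of the posterior.

**Proposition 3.1.** *The example can be chosen so that there are constants $0<\rho_1<\rho_2$, with $\rho_2/\rho_1$ as large as desired and $2\sigma<\rho_2-\rho_1$, and integers $m,q$ with $0<\lim q/p<\lim m/p$, for which the following hold.*

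(i) *If $N_1\le m-q/2$, then $\sup_{\hat\Sigma}\mathrm P(\|\hat\Sigma-\Sigma\|_F\le\rho_2)\to0$.*

(ii) *If $N_1\ge m-q$, then $\mathrm P(\rho_1\le\|\tilde\Sigma-\Sigma\|_F\le\rho_2)\to0$.*

(iii) *If $N_1\ge2m$, then $\mathrm P(\|\tilde\Sigma-\Sigma\|_F<\rho_1)\to1$.*

*The limits are uniform in $N_1$.*

**Proof:** See Appendix (A.3)–(A.6).

The mechanism is as follows. Most eigenvalues are $\sigma^2$ or $1+\sigma^2$, and a small proportion lie near $1/2$. When $N_1=m-q$, the data determine $\Sigma$ approximately, up to a rotation $\Theta\in O(q)$. We place the middle eigenvalues near a fine lattice. A small change of $\Theta$ moves them off the lattice, which gives (ii). Many distant values of $\Theta$ put them back on it, which gives (i). The risk falls when the complete observations exclude these distant values.

### 3.2 Consequences for shrinkage and for imputation

Say that an estimator has *order at most $D$* if it is a sum of square integrable terms, each depending on at most $D$ complete observations and arbitrarily on the incomplete ones. This includes every polynomial of degree at most $D$ in the data. Its coefficients may depend on $p$ and $\Lambda$.

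**Corollary 3.1.** *Consider the example of Theorem 3.1, and put $R^*=R_\Lambda(N_1^*+w,N_2)$.*

(i) *If the risks of a procedure at $(N_1^*,N_2)$ and $(N_1^*+w,N_2)$ differ by $o(1)$, then its risk at the second design is at least $(M-o(1))R^*$.*

(ii) *At the second design, every estimator of order at most $\alpha_1p/(2w)$ has risk at least $MR^*/2$.*

**Proof:** See Appendix (A.7).

Along any subsequence on which $N_1^*/p$ converges, the two designs have the same limiting ratios. Thus (i) applies to every procedure whose asymptotic risk is determined by these ratios and the limiting spectrum.

The data augmentation algorithm of Tanner and Wong (1987) alternates two steps. Given $\Sigma^{(i)}$, it draws the missing values from their conditional normal distribution. It then draws $\Sigma^{(i+1)}$ from the posterior given the completed sample. We use the prior of Section 2 and assume that both steps are exact.

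**Theorem 3.2.** *In the example of Theorem 3.1 there are $0<\beta_1<\beta_2$ and $c'>0$ with the following property for $N_1/p\in[\beta_1,\beta_2]$. Start data augmentation from an exact posterior draw. With probability tending to one, the chain stays for $e^{c'p}$ steps in the $\|\cdot\|_F$-ball of radius $\rho_1$ about its starting point. The posterior mass of this ball tends to zero in probability.*

**Proof:** See Appendix (A.7).

### 3.3 An estimator for unknown eigenvalues

Although the optimal risk has no general formula, knowledge of $\Lambda$ is worth only a bounded number of observations at any fixed accuracy.

**Theorem 3.3.** *Fix $0<a\le b$ and $\kappa,\varepsilon>0$. There is an integer $w$ such that, whenever $N_1\ge w$ and $N_1+N_2\le\kappa p$, an estimator not depending on $\Lambda$ has risk at most*

$$R_\Lambda(N_1-w,N_2)+\varepsilon\qquad\text{for all }aI\le\Lambda\le bI.$$

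*For given $p_1,p_2,N_2,\Lambda$, its risk exceeds $R_\Lambda(N_1,N_2)+2\varepsilon$ for at most $wb^2/\varepsilon$ of these values of $N_1$.*

**Proof:** See Appendix (A.8).

## 4 Conclusion

With 2-step monotone missing data, the optimal risk for a covariance matrix with Haar eigenvectors can jump by any factor within a bounded number of observations. Optimal nonlinear shrinkage therefore has no extension whose risk is given by the limiting ratios and spectrum and which is optimal in all cases.

The results have three limitations. The constants in the example are far too extreme for a numerical study, and we do not determine which spectra have a jump. The polynomial lower bound is proved at the jump, and not on an interval of ratios above it. Finally, the estimator of Theorem 3.3 is not computationally efficient.

## Appendix

### A.1 Preliminary results

Let $W_1$ be the Wasserstein distance, and let $s_\lambda(z)=\int(z-x)^{-1}d\lambda(x)$. We use the following known facts, in which $c,C$ are absolute positive constants.

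**(F1)** If $a\le b$, the singular values of an $a\times b$ standard normal matrix lie within $\sqrt a+t$ of $\sqrt b$, with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001). The first $a$ rows of a Haar matrix in $O(n)$ have the law of $(ZZ^\top)^{-1/2}Z$, with $Z$ standard normal. Hence an $a\times b$ submatrix $A$ of a Haar matrix, with $a\le cb$, satisfies

$$\|(n/b)AA^\top-I\|\le C\sqrt{a/b}$$

with probability at least $1-4e^{-a/2}$.

**(F2)** Let $U$ be Haar on $SO(n)$ and let $z$ be an independent standard normal vector. If $f$ is 1-Lipschitz for the metric $(n|U-U'|^2+|z-z'|^2)^{1/2}$, then $\mathrm P(|f-\mathrm Ef|>t)\le2e^{-ct^2}$. This follows by tensorizing logarithmic Sobolev inequalities; see Meckes (2019, Chapter 5). Haar conjugation of a symmetric matrix gives the same law for $SO(n)$ and $O(n)$.

**(F3)** Let bounded symmetric matrices $H,\Delta$ have limiting spectral distributions $\nu,\xi$, and let $O$ be Haar orthogonal. The spectral distribution of $OHO^\top+\Delta$ converges in probability to the free convolution $\nu\boxplus\xi$ (Collins and Śniady, 2006), which is weakly continuous in $\xi$.

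For $\operatorname{Im}z>0$ there are $u_1,u_2$ with $\operatorname{Im}u_i\ge\operatorname{Im}z$ and

$$s:=s_{\nu\boxplus\xi}(z)=s_\nu(u_1)=s_\xi(u_2),\qquad u_1+u_2=z+1/s \tag{A.1}$$

(Biane, 1998). If $\xi$ has mean $e$ and variance $v$, then $1/s_\xi(u)=u-e-vs_\zeta(u)$ for a probability measure $\zeta$ on the convex hull of the support of $\xi$ (Maassen, 1992). Thus

$$u_1-z=1/s-u_2=-e-vs_\zeta(u_2). \tag{A.2}$$

**(F4)** For matrices $A,\tilde A$ of equal size,

$$\min_{O\text{ orthogonal}}|\tilde A-OA|^2\le|(A^\top A)^{1/2}-(\tilde A^\top\tilde A)^{1/2}|^2\le|A^\top A-\tilde A^\top\tilde A|_1 .$$

The first inequality follows from the polar decomposition, since the minimum equals $|A|^2+|\tilde A|^2-2|A\tilde A^\top|_1$. The second is due to Powers and Størmer (1970).

**(F5)** By Lidskii's inequality, the spectral distributions of symmetric $h\times h$ matrices $A,\tilde A$ are at $W_1$-distance at most $|A-\tilde A|_1/h$.

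### A.2 Proofs of Lemmas 2.1 and 2.2

**Proof of Lemma 2.1.** Put $\Xi(A)=\operatorname{tr}A(S-\Sigma)/p$. The excess loss of $\hat A$ is at most $4\max_{\mathcal A}|\Xi|$. Each $pw\,\Xi(A)$ is a sum of $pw$ independent centered $\chi^2_1$ variables, with weights bounded by $b^2$ in absolute value. Hence

$$\log\mathrm Ee^{\theta\Xi(A)}\le\frac{2\theta^2b^4}{pw}\qquad\text{for }|\theta|\le\frac{pw}{4b^2}.$$

Taking $\theta=p\sqrt{Lw}/b^2$ gives

$$\mathrm E\max_{\mathcal A}|\Xi|\le\frac{2Lp}\theta+\frac{2\theta b^4}{pw}=4b^2\sqrt{L/w}.\qquad\square$$

**Proof of Lemma 2.2.** Constants in this proof depend on $a,b,\kappa,\varepsilon$. Let $X$ be the data, $\Pi(\cdot\mid X)$ the posterior, and $\mathcal B(A,\rho)$ the $\|\cdot\|_F$-ball of radius $\rho$ about $A$.

Conditioning on $(X,\hat\Sigma)$ shows that

$$\mathrm P\bigl(\Sigma\in\mathcal B(\hat\Sigma,\rho),\ \Pi(\mathcal B(\hat\Sigma,\rho)\mid X)<1/4\bigr)\le1/4 .$$

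So the event $\mathcal E=\{\Pi(\mathcal B(\Sigma,2\rho)\mid X)\ge1/4\}$ has probability at least $1/4$.

Realize $X$ as the observed part of $U\Lambda^{1/2}Z$, with $Z$ standard normal, and apply (F2) to the distance from $\mathcal E$. With probability at least $1-\varepsilon/2$, we have $\|Z\|\le C\sqrt p$, and $(U,Z)$ is within distance $C$ of some $(U',Z')\in\mathcal E$. The corresponding data and parameters satisfy

$$|X-X'|\le C,\qquad|X|\le Cp,\qquad\|\Sigma-\Sigma'\|_F\le C/p .$$

At every parameter value, the log likelihood depends on the data through a quadratic form of norm at most $1/a$. It therefore changes by at most $Cp$ between $X$ and $X'$. Consequently $\Pi(\mathcal B(\Sigma,5\rho/2)\mid X)\ge e^{-Lp}$ for a constant $L\ge1$.

A list of $\lfloor e^{2Lp}\rfloor$ independent posterior draws then meets this ball with probability $1-o(1)$. Select from the list using $w_0$ new observations. Lemma 2.1 and Markov's inequality finish the proof for a large constant $w_0$. $\square$

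### A.3 Construction of the example

From here to the end of (A.6), $c,C$ are absolute constants. We choose parameters in the following order, each sufficiently large or small given the preceding ones:

$$B\text{ large},\qquad k\text{ a large integer},\qquad\eta\text{ small},\qquad\sigma\text{ small}.$$

We then fix $\kappa\ge\kappa_0=\sigma^{-3}$ and let $p\to\infty$. "With overwhelming probability" means with probability at least $1-e^{-c'p}$ for large $p$, where $c'>0$ may depend on the parameters.

Put $\vartheta=B^{-2}$ and $\delta=1/(B\sqrt k)$. Choose integers

$$m=\eta^2p+O(1),\qquad h=\vartheta^2m+O(1),\qquad q=\delta h+O(1),$$

with $p+h$ and $q$ even. We suppress these rounding errors. Set

$$p_2=m-h,\qquad r=\frac{p+h}2,\qquad\gamma=\frac h{2r},$$

$$t_0=\frac{B^{-4}}k,\quad t_1=\frac{B^{-7/4}}k,\quad t_2=\frac{B^{-5/4}}k,\quad\rho_1=3\eta\sqrt{t_1},\quad\rho_2=\frac{\eta\sqrt{t_2}}3 .$$

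Then $\rho_2/\rho_1=B^{1/4}/9$.

**A reference model.** Under $\mathrm P_0$, take a uniformly distributed $2r\times r$ matrix with orthonormal columns. Split it into blocks $\Gamma_1,\Gamma_2,G$ with $p_1,p_2,h$ rows, and put

$$\Gamma=\begin{pmatrix}\Gamma_1\\\Gamma_2\end{pmatrix},\quad T=\begin{pmatrix}\Gamma_2\\G\end{pmatrix},\quad\Sigma=\Gamma\Gamma^\top+\sigma^2I,\quad J=GG^\top=\frac{I+\sqrt\gamma H}2 .$$

The last equation defines $H$. Note that

$$\Gamma^\top\Gamma+G^\top G=\Gamma_1^\top\Gamma_1+T^\top T=I. \tag{A.3}$$

The eigenvalues $x=(x_1,\dots,x_h)$ of $H$, in random order, have the Jacobi density

$$f(x)\propto\prod_{i<j}|x_i-x_j|\prod_i(1-\gamma x_i^2)^{(r-h-1)/2}$$

(Muirhead, 1982, Section 3.3). By (F1), $\max|x_i|\le C$ with probability tending to one. By Wachter (1980), their empirical distribution converges in probability to

$$d\mu(x)=\frac{\sqrt{(4(1-\gamma)-x^2)_+}}{2\pi(1-\gamma x^2)}\,dx.$$

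We have $1/s_\mu=1/s_0-\gamma s_0$, where $s_0$ is the transform of the semicircle law of variance $1-\gamma$, and $|s_0|\le(1-\gamma)^{-1/2}$. As $\gamma$ is small, $\mu$ is supported in $[-2,2]$, has density at most 1, and satisfies $|s_\mu|\le2$.

Let $\mathrm P_x$ be the conditional law given $x$. By invariance it is realized by

$$H=O\operatorname{diag}(x)O^\top,\quad G=(J^{1/2},0)V^\top,\quad\Gamma=U\operatorname{diag}\bigl((I-J)^{1/2},I_{r-h}\bigr)V^\top. \tag{A.4}$$

Here $O\in O(h)$, $V\in O(r)$ and the $p\times r$ orthonormal frame $U$ are independent and uniform. Thus $\mathrm P_x$ is a model of Section 2. The eigenvalues of $\Sigma-\sigma^2I$ are 0 and 1, each $r-h$ times, together with the numbers $(1-\sqrt\gamma x_i)/2$.

**The spectrum.** Let $[x]$ be the nearest point of $\mathbb Z/k$, with ties rounded upward, and let

$$g(x)=[x]+B^{-2}(x-[x]).$$

Let $\nu$ be the image of $\mu$ under $x\mapsto[x]$, and let $g_*\mu$ be its image under $g$.

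**Lemma A.1.** *There is a set $\mathcal S\subset\mathbb R^h$, of diameter at most $p^{-3}$ in each coordinate, with*

$$\mathrm P_0(x\in\mathcal S)\ge\exp(-Ch^2\log B/k).$$

*Every $x\in\mathcal S$ has $|x_i|\le C$ and $|x_i-[x_i]|\le1/(2kB^2)$. Uniformly on $\mathcal S$, the empirical distributions of $(x_i)$ and $([x_i])$ converge to $g_*\mu$ and $\nu$.*

**Proof.** Choose $\varepsilon_p\to0$ slowly. Then the set $\mathcal T$ of vectors with $\max|x_i|\le C$ and empirical distribution within $\varepsilon_p$ of $\mu$ has probability at least $1/2$. Divide each rounding cell into $p^3$ equal intervals. One of the resulting cubes $\mathcal Q$ has $\mathrm P_0(\mathcal Q\cap\mathcal T)\ge e^{-O(p\log p)}$.

Take $\mathcal S=g(\mathcal Q\cap\mathcal T)$, with $g$ acting coordinatewise. Only the probability bound needs proof. Since $g$ is affine on $\mathcal Q$ with Jacobian $B^{-2h}$, it suffices to show that

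$$\log f(x)-\log f(g(x))\le Ch^2\log B/k\qquad(x\in\mathcal T).$$

Put $u(x)=g(x)-x$, so that $|u|\le1/(2k)$. The factors $1-\gamma x_i^2$ contribute at most $Chr\gamma/k\le Ch^2/k$.

A pair $x,y$ contributes $-\log(1+d)$, where $d=(u(x)-u(y))/(x-y)$. This is always at most $2\log B$. If $|x-y|>2/k$, it is at most $-d+d^2$. The resulting upper bound is bounded and $\mu\otimes\mu$-almost everywhere continuous. Its empirical average therefore converges to its integral, which is at most

$$\frac{8\log B}k+2\left|\int u(x)\int_{|x-y|>2/k}\frac{d\mu(y)}{x-y}\,d\mu(x)\right|+\frac1k .$$

Truncated Hilbert transforms are uniformly bounded on $L^2(\mathbb R)$, so the middle term is at most $C/k$. $\square$

Fix any $x^*\in\mathcal S$. **The example is the model $\mathrm P_{x^*}$**, and $\Lambda$ is its spectrum.

### A.4 Perturbation of the lattice

Let $y=1/(kB)$ and $z_j=j/k+\mathrm iy$, and define

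$$\Phi(\lambda)=\frac1{kB}\sum_{|j|\le2k}|s_\lambda(z_j)-s_\nu(z_j)|.$$

For a symmetric matrix, $\Phi$ is evaluated at its spectral distribution. Comparison with an integral gives $\sum_j|x-z_j|^{-2}\le k^2B(\pi+B)$. Hence

$$|\Phi(\lambda)-\Phi(\lambda')|\le2kB\,W_1(\lambda,\lambda'). \tag{A.5}$$

**Lemma A.2.** *Let $\xi$ be supported in $[-1/(10B),1/(10B)]$, with mean $e$ and variance $v$.*

(i) *If $v\ge10^7/(kB^2)$, then $\Phi(\nu\boxplus\xi)\ge1/40$.*

(ii) *If $v\le1/(20kB^2)$, then $\Phi(\nu\boxplus\xi)\le10kB(|e|+4Bv)$.*

**Proof.** The atoms of $\nu$ have mass at most $1/k$. Therefore

$$|\operatorname{Im}s_\nu(z)|\le\pi+\frac1{k\operatorname{Im}z},\qquad|s_\nu'(z)|\le\frac{|\operatorname{Im}s_\nu(z)|}{\operatorname{Im}z}. \tag{A.6}$$

For $\operatorname{Im}z\ge1/k$ we have $|s_\nu-s_\mu|\le k^{-1}\int|z-x|^{-2}d\mu\le\pi$. Integrating (A.6) downward from height $1/k$ gives

$$|s_\nu(z)|\le2+\pi+\pi\log B+B\le2B,\qquad|s'_\nu(z)|\le2kB^2\qquad(\operatorname{Im}z\ge y). \tag{A.7}$$

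Below we use (A.1) and (A.2) at $z=z_j$.

(i) There are at most $5k$ atoms, so at least $k/2$ of them have mass at least $1/(10k)$. At such an atom $j/k$, we have $|\operatorname{Im}s_\nu(z_j)|\ge B/10$. It suffices to show that $|s-s_\nu(z_j)|\ge B/20$ at each of them.

Suppose this fails. Then $|\operatorname{Im}s|\ge B/20$ and $|s|\le3B$. By (A.6), $\operatorname{Im}u_1\le40/(kB)$. Consequently

$$\operatorname{Im}u_2\ge\operatorname{Im}(1/s)-\operatorname{Im}u_1\ge\frac1{180B}-\frac{40}{kB}\ge\frac1{200B}.$$

Since $|s_\xi(u_2)|\ge B/20$, the point $u_2$ is within $20/B$ of the support of $\xi$. It is therefore within $21/B$ of every point in the support of $\zeta$. Now (A.2) gives

$$\frac{40}{kB}\ge\operatorname{Im}u_1\ge v\operatorname{Im}u_2\int\frac{d\zeta(x)}{|u_2-x|^2}\ge\frac{vB}{200\cdot441}.$$

This contradicts the assumption on $v$.

(ii) By (A.7), $|s|\le2B$. By (A.2),

$$|u_2|\ge\frac1{2B}-|e|-\frac vy\ge\frac7{20B}.$$

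Hence $|s_\zeta(u_2)|\le4B$, and $|u_1-z_j|\le|e|+4Bv$. Apply the derivative bound in (A.7) and sum over $j$. $\square$

### A.5 Regular states

Write the first $n$ complete observations as

$$X_n=\Gamma Z_n+\sigma E_n,$$

where $Z_n,E_n$ are the first $n$ columns of independent standard normal arrays $Z,E$. Call $\omega=(\Gamma,G,Z)$ the *state*.

Let the $m\times q$ matrix $F$ be an orthonormal basis of the orthogonal complement of the range of $TZ_{m-q}$. For $\Theta\in O(q)$ put

$$W(\Theta)=I+F(\Theta-I)F^\top,\qquad t(\Theta)=|\Theta-I|^2/m .$$

Replacing $T$ by $W(\Theta)T$ preserves (A.3), $\Sigma_{11}$ and $X_{m-q}$. Denote the resulting values of $\Sigma$ and $H$ by $\Sigma(\Theta)$ and $H(\Theta)$.

Suppose that

$$\|2TT^\top-I\|\le1/2,\qquad\text{the last }h\text{ rows of }F\text{ have norm at most }1/2. \tag{A.8}$$

Let $F_+$ consist of the first $p_2$ rows of $F$. The $(2,1)$ block of $\Sigma(\Theta)-\Sigma(\Theta')$ is $F_+(\Theta-\Theta')F^\top T\Gamma_1^\top$. Moreover,

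$$F_+^\top F_+\ge\tfrac34I,\qquad T\Gamma_1^\top\Gamma_1T^\top=TT^\top-(TT^\top)^2\ge\tfrac3{16}I .$$

Together with $\|\Gamma\|,\|T\|\le1$, this gives

$$\tfrac38|\Theta-\Theta'|\le|\Sigma(\Theta)-\Sigma(\Theta')|\le2|\Theta-\Theta'|. \tag{A.9}$$

Let vol be Haar probability on $O(q)$, and let $\mathcal B_0=\{t\le t_0\}$. Call a state *regular* if it satisfies the following conditions.

- **(R1)** Condition (A.8) holds and $\|Z_{2m}\|\le2\sqrt p$. For $n=m-q$ and $n=2m$, all $\min(m,n)$ singular values of $TZ_n/\sqrt p$ are at least $b_0$. Here $b_0>0$ is a small constant depending only on $B,k,\eta$.
- **(R2)** $\operatorname{vol}\{\Theta\in\mathcal B_0:\Phi(H(\Theta))\le1/100\}\ge\frac12\operatorname{vol}\mathcal B_0$.
- **(R3)** $\operatorname{vol}\{\Theta:t_1/4\le t(\Theta)\le4t_2,\ \Phi(H(\Theta))<1/50\}<\frac12\operatorname{vol}\mathcal B_0$.

Regularity does not depend on the basis $F$. Both regularity and $\Sigma$ are unchanged by

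$$(\Gamma,G,Z)\mapsto(\Gamma V,\ OGV,\ V^\top Z),\qquad V\in O(r),\ O\in O(h). \tag{A.10}$$

**Lemma A.3.** *Under $\mathrm P_x$, uniformly in $x\in\mathcal S$, the state is regular with overwhelming probability.*

**Proof.** *Step 1: a good event.* Put $\Omega=TT^\top$. The matrix $\Omega^{-1/2}TZ_n$ is standard normal and independent of $(U,O,V)$. Let $F_0$ be a uniform orthonormal basis of the complement of its range, for $n=m-q$. Then $F_0$ is a uniform frame independent of $(U,O,V)$, and we may take

$$F=\Omega^{-1/2}F_0(F_0^\top\Omega^{-1}F_0)^{-1/2}.$$

Split $F_0$ into blocks $F_1,F_2$ with $p_2,h$ rows. Let $P$ project onto the complement of the range of $F_2$. Let $U_2$ be the last $p_2$ rows of $U$, and let $U_{21}$ be the first $h$ columns of $U_2$. Put

$$Y=\frac{U_{21}}{\sqrt\gamma},\qquad Y_0=\frac{2U_2U_2^\top-U_{21}U_{21}^\top-I}{\sqrt\gamma},\qquad Y_1=Y^\top F_1 .$$

Let $\mathcal G$ be the event that the singular values of $F_2/\vartheta$, $Y_1$ and $PY_1$ lie in $[1/2,2]$, and that

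$$\|U_{21}\|\le2\eta,\qquad\|2U_2U_2^\top-I\|\le C\eta,\qquad\|F_2^\top Y_1\|\le C\vartheta\sqrt\delta .$$

This event depends only on $(U,F_0)$, and has overwhelming probability by (F1). For the assertions about $Y_1$, condition on $F_0$. Then $\sqrt\gamma\,Y_1(F_1^\top F_1)^{-1/2}$ is distributed as an $h\times q$ submatrix of a Haar matrix in $O(p)$. Its components along and perpendicular to the range of $F_2$ are distributed as $q\times q$ and $(h-q)\times q$ submatrices. The first has norm at most $C\sqrt{q/p}$, by inclusion in a submatrix with $Cq$ rows. Finally, $F_1^\top F_1=I+O(\vartheta^2)$.

On $\mathcal G$, (A.4) gives

$$\frac{2\Omega-I}{\sqrt\gamma}=\begin{pmatrix}Y_0-U_{21}HU_{21}^\top&Y(I-\gamma H^2)^{1/2}\\(I-\gamma H^2)^{1/2}Y^\top&H\end{pmatrix}=\begin{pmatrix}Y_0&Y\\Y^\top&H\end{pmatrix}+O(\eta)$$

in operator norm, with $\|Y_0\|,\|Y\|\le C/\vartheta$. It follows that $\|2\Omega-I\|\le C\eta$ and $\|F-F_0\|\le C\eta$. These bounds, and (F1) applied to $Z_{2m}$ and $\Omega^{-1/2}TZ_n$, give (R1).

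*Step 2: reduction to an additive perturbation.* Fix $(U,F_0)\in\mathcal G$ and $\Theta$ with $t=t(\Theta)\le4t_2$. Put $K=\Theta-I$, so that $\vartheta^2|K|^2=ht$. The last $h$ rows of the orthogonal matrix $I+F_0KF_0^\top$ are $(F_2KF_1^\top,A)$, where $A=I+F_2KF_2^\top$. Hence

$$\|H(\Theta)-AHA^\top-\Delta\|\le C\eta/\vartheta,$$

where

$$\Delta=F_2KY_1^\top A^\top+AY_1K^\top F_2^\top+F_2KF_1^\top Y_0F_1K^\top F_2^\top .$$

Let $Q$ be an orthogonal polar factor of the contraction $A$. Then

$$|A-Q|_1\le\operatorname{tr}(I-AA^\top)=|F_2KF_1^\top|^2\le Cht .$$

Put $H_0=\operatorname{diag}([x_i])$ and $O_1=QO$. Conditionally on $(U,F_0)$, the matrix $O_1$ is Haar distributed and $\Delta$ is fixed. By (A.5) and (F5),

$$\bigl|\Phi(H(\Theta))-\Phi(O_1H_0O_1^\top+\Delta)\bigr|\le CkB\Bigl(\frac\eta\vartheta+t+\frac1{kB^2}\Bigr)\le CB^{-1/4}, \tag{A.11}$$

once $\eta$ is small enough.

*Step 3: the size of $\Delta$.* On $\mathcal G$,

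$$\|\Delta\|\le C\vartheta\le\frac1{10B},\qquad|\Delta|^2\le Cht,\qquad\operatorname{rank}\Delta\le2q.$$

Since $PA=P$, we have $P\Delta=PY_1K^\top F_2^\top$, and so $|\Delta|^2\ge ht/16$.

Let $\xi$ be the spectral distribution of $\Delta$, with mean $e$ and variance $v$. The rank bound gives $e^2\le2\delta|\Delta|^2/h$. Thus

$$t/32\le v\le Ct.$$

Also $A^\top F_2=F_2(I+K^\top F_2^\top F_2)$, so $\|Y_1^\top A^\top F_2\|\le C\vartheta\sqrt\delta$. Taking the trace of $\Delta$ gives

$$|e|\le\frac Ch\bigl(\vartheta\sqrt{\delta q}\,|K|+\vartheta|K|^2\bigr)=C\bigl(\delta\sqrt t+t/\vartheta\bigr).$$

For large $B$, Lemma A.2 now yields

$$\Phi(\nu\boxplus\xi)\ge\tfrac1{40}\quad(t_1/4\le t\le4t_2),\qquad\Phi(\nu\boxplus\xi)\le C/B\quad(t\le t_0). \tag{A.12}$$

*Step 4: concentration.* By (F3),

$$\mathrm E\,\Phi(O_1H_0O_1^\top+\Delta)=\Phi(\nu\boxplus\xi)+o(1).$$

This is uniform in $x\in\mathcal S$ and $\|\Delta\|\le1$, as one sees by passing to subsequences along which $\xi$ converges.

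The function inside the expectation equals $\Phi(H_0+O_1^\top\Delta O_1)$. By (A.5) and (F5), it is Lipschitz in $O_1$ for the norm $|\cdot|$, with constant $4kB|\Delta|/h$. By (F2), it deviates from its mean by more than $10^{-3}$ with probability at most

$$2\exp\Bigl(-\frac{ch^2}{k^2B^2t_2}\Bigr)\le\epsilon_p:=2\exp\Bigl(-\frac{ch^2}{kB}\Bigr).$$

Combine this with (A.11) and (A.12). For each $\Theta\in\mathcal B_0$, the conditional probability that $\Phi(H(\Theta))>1/100$ is at most $\epsilon_p$. For each $\Theta$ with $t_1/4\le t\le4t_2$, the same bound holds for $\Phi(H(\Theta))<1/50$.

Fubini's theorem and Markov's inequality give (R2). For (R3), a packing argument in $\mathbb R^{q^2}$ and invariance of vol give

$$\frac{\operatorname{vol}\{t\le4t_2\}}{\operatorname{vol}\mathcal B_0}\le\bigl(1+4\sqrt{t_2/t_0}\bigr)^{q^2}\le\exp\Bigl(\frac{Ch^2\log B}{kB^2}\Bigr).$$

For large $B$, the product of this ratio and $\epsilon_p$ is exponentially small in $p^2$. Markov's inequality gives (R3). $\square$

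### A.6 Proof of Proposition 3.1

**Proof of (i).** It suffices to take $N_1=m-q/2$. In this part, let $F$ be a basis of the complement of the range of $TZ_{N_1}$, and define $W(\Theta)$ for $\Theta\in O(q/2)$ accordingly. Let $\mathcal K$ be the event (A.8) for this $F$. Its span lies in that of the earlier frame, so (R1) implies $\mathcal K$. The proof of (A.9) still applies.

First work under $\mathrm P_0$. Reveal $\Gamma_1$, $Z_{N_1}$, $TZ_{N_1}$, $E_{N_1}$, the incomplete observations and any randomness of the estimator. These determine $\hat\Sigma$ and $\mathcal K$.

Given $\Gamma_1$ and $Z$, we have $T=WT_0$, where $T_0$ is fixed and $W$ is Haar on $O(m)$. Revealing $TZ_{N_1}$ fixes $W$ exactly on the range of $T_0Z_{N_1}$. The conditional law of $T$ is therefore that of $W(\Theta)T_1$, with $T_1$ fixed and $\Theta$ Haar on $O(q/2)$.

On $\mathcal K$, (A.9) shows that the set of $\Theta$ with $\|\Sigma(\Theta)-\hat\Sigma\|_F\le2\rho_2$ has diameter at most

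$$4\sqrt{t_2m}=\theta\sqrt{q/2},\qquad\text{where }\theta^2=\frac{32t_2}{\vartheta^2\delta}\le\frac{32B^4}{\sqrt k}.$$

If $|\Theta-\Theta_0|\le\theta\sqrt{q/2}$, then at least $q/8-1$ of the first $\lfloor q/4\rfloor$ columns of $\Theta$ are within $2\theta$ of those of $\Theta_0$. Given its predecessors, each such column is uniform on the unit sphere of a space of dimension at least $q/4$. A union bound over sets of columns gives

$$\mathrm P_0(\mathcal K,\ \|\hat\Sigma-\Sigma\|_F\le2\rho_2)\le2^q(C\theta)^{cq^2}\le\exp\Bigl(-\frac{ch^2\log k}{kB^2}\Bigr)$$

for $k$ large given $B$.

Take $\log k$ much larger than $B^2\log B$, and divide by the lower bound for $\mathrm P_0(x\in\mathcal S)$ in Lemma A.1. Since $\mathrm P_x(\mathcal K)\to1$ uniformly on $\mathcal S$, we obtain

$$\mathrm P_0(\|\hat\Sigma-\Sigma\|_F\le2\rho_2\mid x\in\mathcal S)\to0$$

uniformly over estimators.

Finally, couple $\mathrm P_x$, for $x\in\mathcal S$, with $\mathrm P_{x^*}$ by using the same eigenvectors. The covariance matrices differ by at most $p^{-3}$ in norm. The Kullback–Leibler divergence of the data laws is $O(p^{-4})$. Hence

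$$\mathrm P_{x^*}(\|\hat\Sigma-\Sigma\|_F\le\rho_2)\le\mathrm P_x(\|\hat\Sigma-\Sigma\|_F\le2\rho_2)+o(1).$$

Averaging over $x\in\mathcal S$ proves (i). $\square$

Let $S^{(2)}=N_2^{-1}\sum_jx_j^{(2)}x_j^{(2)\top}$. Call a state *compatible* with the data if

$$\|S^{(2)}-\Sigma_{11}\|\le\sigma,\qquad|X_n-\Gamma Z_n|\le\sigma p\quad\text{for }n=\min(N_1,2m).$$

By (F1) and $N_2\ge p/\sigma^3$, the true state is compatible with overwhelming probability. A posterior draw of the state has the same joint law with the data as the true state. Therefore (ii) and (iii) follow from Lemma A.3 and the next, deterministic, lemma.

**Lemma A.4.** *Let $\omega,\tilde\omega$ be regular states compatible with the same data. If $N_1\ge m-q$, then $\|\tilde\Sigma-\Sigma\|_F\notin[\rho_1,\rho_2]$. If $N_1\ge2m$, then $\|\tilde\Sigma-\Sigma\|_F<\rho_1$.*

**Proof.** Write $A\approx\tilde A$ if $|A-\tilde A|\le\varepsilon(\sigma)\sqrt p$, where $\varepsilon(\sigma)\to0$ as $\sigma\to0$, and $\varepsilon$ otherwise depends only on $B,k,\eta$. All matrices below have bounded operator norm, so these relations may be multiplied. By (F4), $A^\top A\approx\tilde A^\top\tilde A$ implies $\tilde A\approx OA$ for some orthogonal $O$.

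Let $n=m-q$ or $n=2m$, according to the assertion. Abbreviate $Z=Z_n/\sqrt p$, and define $\tilde Z$ similarly. Compatibility gives

$$\tilde\Gamma_1\tilde\Gamma_1^\top\approx\Gamma_1\Gamma_1^\top,\qquad\tilde\Gamma\tilde Z\approx\Gamma Z .$$

After applying (A.10) to $\tilde\omega$, we may assume $\tilde\Gamma_1\approx\Gamma_1$. Since $\Gamma_1^\top\Gamma_1\ge I/4$, it follows that $\tilde Z\approx Z$.

By (A.3), $(\tilde G\tilde Z)^\top\tilde G\tilde Z\approx(GZ)^\top GZ$. Applying (A.10) again, now with $V=I$, we may assume $\tilde G\tilde Z\approx GZ$. Thus

$$\tilde T\tilde Z\approx TZ. \tag{A.13}$$

Also $\tilde T^\top\tilde T\approx T^\top T$ by (A.3), so $\tilde T\approx W_*T$ for some $W_*\in O(m)$. Then $(W_*-I)TZ\approx0$. Multiply by the pseudoinverse of $TZ$, whose norm is at most $1/b_0$.

For $n=2m$ this gives $W_*\approx I$. Hence $\tilde\Sigma\approx\Sigma$, which proves the second assertion for small $\sigma$.

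For $n=m-q$ it gives $(W_*-I)(I-FF^\top)\approx0$. The same holds with $W_*^\top$ in place of $W_*$. So $W_*$ is approximately block diagonal, and $(F^\top W_*F)^\top(F^\top W_*F)\approx I$. By (F4), there is $\Theta_*\in O(q)$ with $W_*\approx W(\Theta_*)$. In particular,

$$\tilde\Sigma\approx\Sigma(\Theta_*).$$

Next, (A.13) gives $\tilde F^\top TZ\approx0$, and so $\tilde F^\top(I-FF^\top)\approx0$. The two frames have equal rank, so $\tilde F\tilde F^\top\approx FF^\top$. We may therefore choose the basis $\tilde F$ with $\tilde F\approx F$. Since $W(\Theta)W(\Theta_*)=W(\Theta\Theta_*)$, we obtain $\tilde H(\Theta)\approx H(\Theta\Theta_*)$ uniformly in $\Theta$. For small $\sigma$, (A.5) gives

$$|\Phi(\tilde H(\Theta))-\Phi(H(\Theta\Theta_*))|<1/100\qquad(\Theta\in O(q)).$$

Suppose that $t_1\le t(\Theta_*)\le t_2$. Then $\mathcal B_0\Theta_*\subset\{t_1/4\le t\le4t_2\}$. By (R2) for $\tilde\omega$, we have $\Phi(H(\cdot))<1/50$ on at least half of $\mathcal B_0\Theta_*$. This contradicts (R3) for $\omega$.

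Hence $t(\Theta_*)<t_1$ or $t(\Theta_*)>t_2$. By (A.9), $\|\Sigma(\Theta_*)-\Sigma\|_F$ is either below $2\eta\sqrt{t_1}$ or above $\frac38\eta\sqrt{t_2}$. For small $\sigma$ this proves the first assertion. $\square$

### A.7 Proofs of Theorem 3.1, Corollary 3.1 and Theorem 3.2

**Proof of Theorem 3.1.** Choose $B$ so large that $\rho_2^2\ge72M\rho_1^2$, and put $\rho=\rho_1$. Call $N_1$ *successful* if some estimator satisfies

$$\mathrm P(\|\hat\Sigma-\Sigma\|_F\le\rho_2/6)\ge1/2.$$

By Proposition 3.1, for large $p$ the size $m-q/2$ is not successful, while $2m$ is. Let $N_1^*$ be the largest unsuccessful size below $2m$. Then

$$R_\Lambda(N_1^*,N_2)\ge\rho_2^2/72\ge M\rho^2 .$$

Apply Lemma 2.2 at $N_1^*+1$ with $\varepsilon=\rho_1^2/3$, and put $w=w_0+1$. At the design $(N_1^*+w,N_2)$, some estimator is within $\rho_2/2$ of $\Sigma$ with probability at least $1-\varepsilon$. The same then holds with $\tilde\Sigma$ in place of $\Sigma$. So $\|\tilde\Sigma-\Sigma\|_F\le\rho_2$ with probability at least $1-2\varepsilon$.

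By Proposition 3.1(ii), this distance is in fact below $\rho_1$ with probability at least $1-3\varepsilon$. It never exceeds 1. Hence (2.1) gives

$$R_\Lambda(N_1^*+w,N_2)\le(\rho_1^2+3\varepsilon)/2=\rho^2.\qquad\square$$

**Proof of Corollary 3.1.** Part (i) is immediate. For (ii), put $n=N_1^*$ and let $D\le n/(2w)$ bound the order. Averaging over permutations of the complete observations does not increase the risk. It produces a $U$-statistic of order $D$, whose kernel may depend on the incomplete observations.

Condition on $\Sigma$ and the incomplete observations. Computed from $l$ complete observations, this $U$-statistic has a mean independent of $l$. By Hoeffding's decomposition, its total variance is

$$\sum_{j=1}^D\binom Dj^2\binom lj^{-1}v_j,$$

with $v_j\ge0$ independent of $l$. For $j\le D$,

$$\binom{n+w}j\Big/\binom nj\le(1-D/n)^{-w}\le2 .$$

Thus using only $n$ observations at most doubles the risk. The original risk is therefore at least $R_\Lambda(n,N_2)/2\ge MR^*/2$. $\square$

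**Proof of Theorem 3.2.** Take $[\beta_1,\beta_2]$ strictly between the limits of $(m-q)/p$ and $(m-q/2)/p$.

The chain is stationary, so each $\Sigma^{(i)}$ has the same joint law with the data as $\Sigma$. Attach to it a state drawn from the conditional law given $\Sigma^{(i)}$ and the data. Each such state is regular and compatible with overwhelming probability.

Both $\Sigma^{(i)}$ and $\Sigma^{(i+1)}$ have the same joint law with the $i$th completed sample as $\Sigma$ has with a complete sample of size $N_1+N_2$. By (F1), with overwhelming probability both are within $\sigma$ in operator norm of its sample covariance matrix. Thus the step has length at most $2\sigma<\rho_2-\rho_1$.

For small $c'$, a union bound makes these statements hold for all $i\le e^{c'p}$, with probability tending to one. By Lemma A.4, $\|\Sigma^{(i)}-\Sigma^{(0)}\|_F$ never lies in $[\rho_1,\rho_2]$. It cannot cross this interval in one step, so it remains below $\rho_1$.

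The expected posterior mass of the ball is $\mathrm P(\|\Sigma^{(0)}-\Sigma\|_F\le\rho_1)$. This tends to zero by Proposition 3.1(i), because $\Sigma^{(0)}$ is a randomized estimator. $\square$

### A.8 Proof of Theorem 3.3

Constants here depend on $a,b,\kappa$. Take a grid of mesh $\varepsilon'/p$ in $[a,b]$, and consider all nondecreasing spectra with entries in the grid. There are at most $e^{Lp}$ of them, where $L$ depends only on $b/\varepsilon'$. For each, compute the posterior mean from the first $N_1-w$ complete observations and all incomplete observations. Select among these matrices by Lemma 2.1, using the remaining $w$ observations.

Let $\Lambda'$ be a grid spectrum within $\varepsilon'/p$ of the ordered $\Lambda$ in each entry. For common eigenvectors, the data laws have Kullback–Leibler divergence at most

$$C(N_1+N_2)\,p\,(\varepsilon'/p)^2\le C\varepsilon'^2 .$$

By Pinsker's inequality, the risks under $\Lambda$ and $\Lambda'$ of any estimator with values between $aI$ and $bI$ differ by at most $C\varepsilon'$. Hence the posterior mean for $\Lambda'$ has risk at most $R_\Lambda(N_1-w,N_2)+2C\varepsilon'$ under $\Lambda$. Selection adds at most $16b^2\sqrt{L/w}$. Choosing $\varepsilon'$ small and then $w$ large proves the first assertion.

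Finally, $R_\Lambda$ is nonincreasing in $N_1$ and at most $b^2$. Therefore

$$\sum_{N_1\ge w}\{R_\Lambda(N_1-w,N_2)-R_\Lambda(N_1,N_2)\}\le wb^2,$$

and at most $wb^2/\varepsilon$ terms exceed $\varepsilon$. $\square$
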